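\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Mm}{\mathcal{M}}
\newcommand{\Bb}{\mathcal{B}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Dv}{Div}
\DeclareMathOperator{\Vol}{Vol}

\begin{document}

\title{Constant-Speed Guidance Vector Fields Without Singular Points for Closed Paths in Three or More Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vehicle that cannot slow down needs a guidance vector field (GVF) that never vanishes. For closed paths, zeros are commonly regarded as a topological necessity and are avoided by adding a virtual state. We show that they are unnecessary in $\R^n$, $n\ge3$, if convergence is required from almost all points instead of all. For every smooth closed curve without self-intersections and every $\varepsilon\in(0,1]$, we construct a static, infinitely differentiable unit vector field that has the curve as an exponentially stable limit cycle attracting almost every point. Every trajectory has turning radius at least $\tau/K$, where $\tau$ is the reach of the curve and $K$ is a large constant depending only on $n$ and $\varepsilon$. From a ball of radius $\tau$ centered at distance $d$ from the curve, all but a fraction $\delta$ of the trajectories enter an invariant tube around the curve within length $(1+\varepsilon)d+2\tau\ln(K/\delta)$. In $\R^3$, a turning radius of order $\tau$ is optimal in the worst case, even among curves of arbitrarily small curvature. We also give necessary and sufficient topological conditions for a convergent unit field to exist on a compact connected manifold of dimension at least three, and in $\R^3$ under a climb-angle limit that the path strictly obeys.
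\end{abstract}

\section{Introduction}

Guidance vector fields (GVFs) solve the path-following problem by prescribing a velocity at each configuration, so that the integral curves approach a target curve and then run along it \cite{nelson}. Such fields can be built from implicit equations of the curve \cite{goncalves2010}, from the closest-point map \cite{rezende}, and, most recently, by Gaussian averaging over the curve \cite{source}. The last construction is infinitely differentiable, which matters when a lower-level controller needs derivatives of the command. For a small smoothing parameter, it brings almost every initial condition into a thin tube around the curve.

Many vehicles, however, cannot accept an arbitrary velocity command. A fixed-wing aircraft flies at nearly constant speed and has a minimum turning radius. The field must then be normalized, and normalization fails at its zeros, which are called \emph{singular points}. Near a singular point the normalized field can have unbounded derivatives, however smooth the original field is.

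For closed paths, singular points are usually attributed to topology. In the plane this is correct, because a closed orbit encloses a zero. In every dimension, a closed curve cannot be globally asymptotically stable for a continuous static field on $\R^n$ \cite{yaotop}, and Gon\c{c}alves, Wu, Rezende and Yao \cite{source} invoke this fact to explain why their field cannot be given constant speed. The standard remedy is to add a virtual coordinate that unrolls the path \cite{yaosing}. Recent designs for prescribed speed and for flat systems take this route \cite{xiaospeed,vangool}. The command then depends on an internal state as well as on the position.

The obstruction in \cite{yaotop} concerns convergence from \emph{all} points. It does not address convergence from \emph{almost all} points, which is the guarantee given in \cite{source}. This leaves a basic question. Can a smooth function of position alone guide a constant-speed vehicle onto an arbitrary closed path, with a bounded turning rate and without long detours?

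In this paper, we answer affirmatively for every smooth closed path without self-intersections in $\R^n$, $n\ge3$. The bounds depend on the path only through its \emph{reach}, the distance from the path to its medial axis. They do not depend on its length or on how it is knotted.

The construction starts from the proof in \cite{source}, which uses Rantzer's dual Lyapunov argument \cite{rantzer}. That proof sees a weighted version of the field, which we call the \emph{flux}, only through its divergence. We may therefore add a divergence-free field to the flux and keep the convergence certificate. We use this freedom to add an oscillation that absorbs the speed not needed for approaching the curve. A second divergence-free term allows the oscillation to be switched off near the curve without creating zeros.

Several ingredients come from earlier work. Combining controllers by adding their fluxes is due to Rantzer and Ceragioli \cite{blend}, and inverse-distance weights go back to Shepard \cite{shepard}. The oscillation is a corrugation in the sense of Nash \cite{nash} and Gromov \cite{gromov}. The flexibility of nonvanishing divergence-free fields in dimension at least three is classical; see \cite{asimov} and \cite[Ch.~20]{em}. Our lower bound is related in spirit to the rigidity of fibrations of $\R^3$ by straight lines \cite{harrison}.

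Other approaches give parts of the result. For a round circle in $\R^3$, the zeros can be removed by hand with a push along the symmetry axis, and fields with curvature-bounded trajectories have been designed for circular targets \cite{xiaocurv}. It is also classical that the zeros of a generic field on $\R^n$ can be pushed to infinity by a deformation of space. Such a deformation gives no control of the turning radius or of the distance flown.

The \textbf{contributions} are the following.

\begin{itemize}
\item \textbf{Constructive}: for the paths above, we give a smooth unit field that follows the path exactly and attracts almost every point. Its turning radius is at least a fixed fraction of the reach. From distant points, most trajectories are nearly as short as possible (Proposition~\ref{prop:main}). A heading controller with bounded input inherits the almost global convergence (Proposition~\ref{prop:vehicle}). The constants are large, and we report no experiments.

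\item \textbf{Theoretical}: we identify obstructions that remain. In $\R^3$, the reach cannot be replaced by the radius of curvature (Proposition~\ref{prop:lower}). On a compact connected manifold of dimension at least three, with the field pointing inward on the boundary, a convergent unit field exists exactly when the Euler characteristic is zero (Proposition~\ref{prop:compact}). In $\R^3$, under a climb limit that the path strictly obeys, one exists exactly when the heading of the path has winding number zero (Proposition~\ref{prop:climb}).
\end{itemize}

\subsection{Basic Definitions}

Vectors are columns, $e_1,\dots,e_n$ is the standard basis, and $\|\cdot\|$ is the Euclidean or operator norm. We identify the plane spanned by $e_1,e_2$ with $\mathbb{C}$. \emph{Smooth} means infinitely differentiable. The Jacobian of $f$ is $Df$, and $\dv f$ is its trace. For a matrix field $A$, the vector $\Dv A$ has entries $\sum_j\partial_jA_{ij}$. If $A$ is skew-symmetric, then $\dv\Dv A=0$. The ball with center $p$ and radius $s$ is $\Bb(p,s)$. Integrals over a curve are taken with respect to arc length $\|d\xi\|$.

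\section{Methodology}

\subsection{The Original Vector Field}

\begin{definition}
We use the following terms.
\begin{itemize}
\item A \emph{regular curve} $\Cc\subset\R^n$ is a smoothly embedded oriented circle. Its unit tangent is $T$, and $d(p)$ is the distance from $p$ to $\Cc$.
\item The \emph{reach} of $\Cc$ is the largest $\tau$ such that each $p$ with $d(p)<\tau$ has a unique closest point $p^*\in\Cc$. It is positive. At such points we put $y=p-p^*$ and write $T$ for $T(p^*)$.
\item A \emph{constant-speed GVF} for $\Cc$ is a smooth vector field of norm one everywhere, equal to $T$ on $\Cc$, with two properties: $d$ decays exponentially along trajectories in some tube around $\Cc$, and almost every trajectory enters that tube.
\end{itemize}
\end{definition}

For gains $G,H>0$ and a width $r>0$, the field of \cite{source} is
\begin{equation}
\Psi^r(p)=\frac{\int_\Cc e^{-\frac{\|\xi-p\|^2}{2r^2}}\big(G(\xi-p)+HT(\xi)\big)\|d\xi\|}{\int_\Cc e^{-\frac{\|\xi-p\|^2}{2r^2}}\|d\xi\|}.
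\end{equation}
The numerator is the flux. Its tangential part is divergence-free, and its total divergence is positive away from $\Cc$ \cite[Lemmas 4 and 5]{source}. Hence the flow expands a finite weighted volume there, and almost no trajectory can stay away from $\Cc$ forever.

This field always has a singular point: the map $p\mapsto p+\Psi^r(p)/G$ has bounded range, so it has a fixed point. More generally, a nonvanishing field has degree zero on every sphere, and therefore points radially outward somewhere on every sphere. A constant-speed GVF thus cannot decrease $d$ everywhere. The dual argument does not require it to.

\subsection{The Modified Vector Field}

Let $n\ge3$ and $\varepsilon\in(0,1]$, and let the reach of $\Cc$ be at least $\tau$. We describe the field for $\tau=1$; the general case follows by scaling lengths. There are two small radii $a<b$, a tolerance $\eta=1/100$, an amplitude $M$ and a frequency $\omega$. They are fixed in the Appendix, independently of $\Cc$.

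For $0<s<s'$, let $\chi_{s,s'}:\R^n\to[0,1]$ be a smooth function equal to $0$ where $d\le s$ and to $1$ where $d\ge s'$. We obtain it by mollifying the indicator of $\{d\ge(s+s')/2\}$ at scale $(s'-s)/3$. Its derivatives of order $j$ are then $O((s'-s)^{-j})$, uniformly in $\Cc$.

\emph{The mean flux.} Put $s=\|\xi-p\|$ and $k(s)=e^{-s}s^{-n}$. For $p\notin\Cc$, define
\begin{equation}
\begin{gathered}
Z=\int_\Cc k(s)\|d\xi\|,\qquad Z_1=\int_\Cc\frac{k(s)}{s}\|d\xi\|,\\
P=\int_\Cc k(s)\frac{\xi-p}{s}\|d\xi\|.
\end{gathered}
\end{equation}
Thus $P/Z$ is a weighted average of unit vectors pointing at the curve. Lemma~\ref{lem:wind} constructs a divergence-free field $W$, supported in $\{d\le5b\}$ and bounded by a constant $C_W$. As $d$ grows from $0$ to $b$, this field turns from approximately $T$ to approximately $e_n$ without vanishing. Set
\begin{equation}\label{eq:mean}
\begin{gathered}
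F_0=P+MW,\qquad V=F_0/\rho,\\
\rho=(1+\varepsilon/5)\big(Z+MC_W(1-\chi_{5b,6b})\big).
\end{gathered}
\end{equation}
Then $\|V\|\le(1+\varepsilon/5)^{-1}<1$.

\emph{The oscillation.} Write a vector of norm less than one as $V=(V_h,V')\in\mathbb{C}\times\R^{n-2}$. Put $R=\sqrt{1-\|V'\|^2}$ and $w=V_h/R$, so that $|w|<1$, and define
\begin{equation}
\gamma(V,\theta)=\left(R\,\frac{e^{i\theta}+w}{1+\bar we^{i\theta}},\ V'\right).
\end{equation}
This is a unit vector. By the mean value property of holomorphic functions, its average over $\theta$ is $V$. Therefore
\begin{equation}\label{eq:zeta}
\zeta(p,\theta)=\chi_{b,2b}\,\rho\,\big(\gamma(V,\theta)-V\big)
\end{equation}
has zero mean in $\theta$ and lies in the plane of $e_1,e_2$. We turn it into a divergence-free field $Q$ by
\begin{equation}\label{eq:Q}
q=\frac1\omega\int_0^{\omega p_n}\!\zeta(p,\theta)\,d\theta,\quad Q=\partial_nq-(\dv q)e_n.
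\end{equation}

\begin{definition}
With $F=F_0+Q$, the \emph{modified vector field} is $\Psi=Y/\|Y\|$, where
\begin{equation}\label{eq:Y}
Y=\chi_{a,2a}F+(1-\chi_{a,2a})M\big(T-\eta y/a\big).
\end{equation}
Each term is taken to be zero where its cutoff vanishes.
\end{definition}

Close to the curve, \eqref{eq:Y} is the closest-point field of \cite{rezende} with constant gains, which is smooth there. The main result is the following.

\begin{proposition}\label{prop:main}
Let $n\ge3$ and $\varepsilon\in(0,1]$. There are $a,\lambda>0$ depending only on $n$, and $K\ge1$ depending only on $n$ and $\varepsilon$, such that the following holds for every regular curve of reach at least $\tau$. Write $\Nn=\{d\le2a\tau\}$.
\begin{itemize}
\item The field $\Psi$ is smooth on $\R^n$, with $\|\Psi\|=1$ and $\|D\Psi\|\le K/\tau$. Hence every trajectory has turning radius at least $\tau/K$. Outside $\Nn$, the derivatives of order $j$ are bounded by $K_j/\tau^j$, with $K_j$ depending only on $n,\varepsilon,j$.

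\item $\Psi=T$ on $\Cc$. The tube $\Nn$ is positively invariant, and inside it $\dot d\le-\lambda d/\tau$ and $T^\top\Psi\ge1/2$.

\item Let $L(p)$ be the length flown from $p$ before entering $\Nn$. For every $p_0\in\R^n$ and $\delta\in(0,1)$,
\begin{equation}\label{eq:length}
L(p)\le(1+\varepsilon)\,d(p_0)+2\tau\ln(K/\delta)
\end{equation}
for all $p\in\Bb(p_0,\tau)$ outside a subset of relative volume at most $\delta$. In particular, $\Psi$ is a constant-speed GVF.
\end{itemize}
\end{proposition}

All proofs are in the Appendix. Any path from $\Bb(p_0,\tau)$ to $\Nn$ has length at least $d(p_0)-2\tau$. The leading term in \eqref{eq:length} is thus within a factor $1+\varepsilon$ of what any controller can achieve.

\subsection{Limits of the Construction}

As recalled in the Introduction, Proposition~\ref{prop:main} fails for $n=2$, and the exceptional null set cannot be empty. One might still hope to control the turning rate by the curvature of the path, since that is all a vehicle already on the path needs. This is false in $\R^3$, even if no convergence is required.

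\begin{proposition}\label{prop:lower}
There is $c_*>0$ with the following property. For all $\tau,\kappa>0$ there is a regular curve in $\R^3$, with reach at least $\tau$ and curvature at most $\kappa$, such that every continuously differentiable unit field on $\R^3$ tangent to it has a trajectory whose curvature somewhere exceeds $c_*/\tau$.
\end{proposition}

A second limit appears when the configuration space is compact. On a Riemannian manifold we define constant-speed GVFs as before, and also require them to point strictly inward along the boundary, if there is one.

\begin{proposition}\label{prop:compact}
Let $\Mm$ be a compact connected Riemannian manifold of dimension $n\ge3$, possibly with smooth boundary, and let $\Cc$ be a regular curve in its interior. A constant-speed GVF for $\Cc$ exists if and only if the Euler characteristic of $\Mm$ is zero.
\end{proposition}

A ball-shaped airspace therefore forces a singular point. A solid torus, the group $SO(3)$ and the joint torus of an arm with at least three revolute joints do not, whatever the path. Proposition~\ref{prop:compact} is qualitative and relies on Gromov's convex integration theorem, which the other results do not use.

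\section{Results for Constant-Speed Vehicles}

\subsection{The Model}

Consider a vehicle in $\R^n$ that is steered by its lateral acceleration:
\begin{equation}\label{eq:model}
\dot p=v,\qquad\dot v=u,\qquad\|v\|=1,\qquad u^\top v=0.
\end{equation}
Its initial heading need not agree with $\Psi$. For a gain $k_v>0$, and with $\dot\Psi=D\Psi(p)v$, we use
\begin{equation}\label{eq:control}
u=(\dot\Psi\Psi^\top-\Psi\dot\Psi^\top)v+k_v\big(\Psi-(\Psi^\top v)v\big).
\end{equation}

\begin{proposition}\label{prop:vehicle}
Let $\Psi$ be as in Proposition~\ref{prop:main}. The feedback \eqref{eq:control} is smooth and satisfies $u^\top v=0$ and $\|u\|\le K/\tau+k_v$. For almost every initial state of \eqref{eq:model}, $d(p(t))\to0$ and $v(t)-\Psi(p(t))\to0$.
\end{proposition}

\subsection{Limiting the Climb Angle}

Let $n=3$, with $e_3$ vertical. The field of Proposition~\ref{prop:main} commands nearly vertical flight in some places. An aircraft may instead require $|\Psi_3|\le\nu$ for some $\nu<1$. Whether this is possible depends on one integer.

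\begin{proposition}\label{prop:climb}
Let $0<\nu<1$, and let $\Cc\subset\R^3$ be a regular curve with $|T_3|<\nu$. A constant-speed GVF with $|\Psi_3|\le\nu$ on $\R^3$ exists if and only if $T_1+iT_2$ has winding number zero about the origin. In that case it can be chosen with bounded Jacobian, the bound depending on $\Cc$ and $\nu$.
\end{proposition}

Under a climb limit, then, a static field can guide an aircraft onto a gently sloping figure eight whose strands cross at different altitudes. It cannot guide the aircraft onto a horizontal circle.

\section{Conclusion}

In $\R^n$ with $n\ge3$, a smooth closed path without self-intersections can be followed at constant speed, from almost every point, using a smooth field that depends on position alone. The turning radius can be kept proportional to the reach, and in $\R^3$ this order is optimal in the worst case. Three questions remain:
\begin{itemize}
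\item How small can $K$ be made? Our constant is not suitable for flight.
\item Do the bounds survive when the integrals are replaced by sums over few samples?
\item In higher dimensions, can the curvature of the path replace its reach in the bound on the turning radius?
\end{itemize}

\section{Appendix}

We prove six lemmas and then the propositions. Except in the proofs of Propositions~\ref{prop:lower} and~\ref{prop:compact}, the reach is at least $\tau=1$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $n$ and may change from line to line.

We use standard facts about reach \cite[Sec.~4]{federer}. The curvature vector $\vec\kappa$ of $\Cc$ has norm at most $1$, so $\Cc$ has length at least $2\pi$. On $\{d<1\}$ the map $p^*$ is smooth, and for all $\xi\in\Cc$,
\begin{equation}\label{eq:reach}
Dp^*=\frac{TT^\top}{1-y^\top\vec\kappa},\qquad(\xi-p^*)^\top y\le\frac d2\|\xi-p^*\|^2.
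\end{equation}

\begin{lemma}\label{lem:weights}
Off $\Cc$, we have $\|P\|\le Z$, $\dv P=Z+Z_1$, and
\begin{equation}\label{eq:Zbounds}
e^{-d-1}(d+1)^{-n}\le Z\le C_0\min(d,1)^{1-n},
\end{equation}
with $C_0$ depending only on $n$. For $0<d\le c$,
\begin{equation}\label{eq:near}
Z_1\ge c\,d^{-n},\qquad P^\top y\le-c\,d^{2-n}.
\end{equation}
For any $a>0$, the derivatives of order $j$ of $Z$ and $P$ are bounded by $C(n,a,j)Z$ on $\{d\ge a\}$.
\end{lemma}

\begin{proof}
The bound $\|P\|\le Z$ is immediate. The divergence in $p$ of $k(s)(\xi-p)/s$ is $-k'-(n-1)k/s=k+k/s$. The last assertion holds because each derivative of the two kernels is bounded by a multiple of $k$ for $s\ge a$.

Let $l(s)$ be the length of $\Cc\cap\Bb(p,s)$. The normal discs of radius $\min(s,1/2)$ centered on this set are disjoint and lie in $\Bb(p,2s)$. Their union has volume at least $c\min(s,1/2)^{n-1}l(s)$. Hence $l(s)\le Cs$ for $s\le2$, and $l(s)\le Cs^n$ for $s\ge1$. Summing over dyadic ranges of $s\ge\min(d,1)$ gives the upper bound in \eqref{eq:Zbounds}. Since $n\ge3$, it also gives
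\[
\int_\Cc s\,k(s)\|d\xi\|\le Cd^{2-n}\qquad(d\le1).
\]

An arc of length $1$ starting at a closest point gives the lower bound in \eqref{eq:Zbounds}. An arc of length $d$, on which $s\le2d$, gives the bound on $Z_1$.

Finally, $\|\xi-p^*\|\le2s$, so \eqref{eq:reach} yields $(\xi-p)^\top y\le2ds^2-d^2$. Therefore
\[
P^\top y\le2d\int_\Cc s\,k\,\|d\xi\|-d^2Z_1\le Cd^{3-n}-cd^{2-n},
\]
which proves \eqref{eq:near} for small $d$.
\end{proof}

The tangents of a long curve may come close to every direction. The next lemma deforms them to $e_n$ with bounds that do not depend on the length.

\begin{lemma}\label{lem:homotopy}
There is a map $h:\Cc\times[0,1]\to\R^n$ with $h(\cdot,0)=T$, $h(\cdot,1)=e_n$ and $1/25\le\|h\|\le1$. It is Lipschitz in arc length and in the second variable, with an absolute constant.
\end{lemma}

\begin{proof}
Distances on the unit sphere are measured as angles. Let $\mathcal K$ be the open cap of radius $1/10$ about $-e_n$. Divide $\Cc$ at points $\xi_j$ into arcs with lengths in $[1/20,1/10]$. Choose unit vectors $w_j\notin\mathcal K$ within $1/10$ of $T(\xi_j)$.

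The shortest geodesic from $w_j$ to $w_{j+1}$ has length at most $3/10$. If it crosses $\mathcal K$, replace the part inside by a path in $\partial\mathcal K$ of length at most $\pi/10$. This is possible because $\partial\mathcal K$ is a sphere of dimension $n-2\ge1$. Traverse the resulting path at constant speed over the $j$th arc.

We obtain a $13$-Lipschitz map $w$ from $\Cc$ to the complement of $\mathcal K$. Its angle with $T$ is at most $(3+\pi+2)/10<1$, and its angle with $e_n$ is at most $\pi-1/10$. Let $h$ interpolate linearly from $T$ to $w$ on $[0,1/2]$, and from $w$ to $e_n$ on $[1/2,1]$. Then $\|h\|\ge\sin(1/20)>1/25$.
\end{proof}

\begin{lemma}\label{lem:wind}
There are $\Lambda>4$ and $a_0,C_W>0$, depending only on $n$, with the following property. For $a\le a_0$ and $b=\Lambda a$, we have $6b\le1/2$, and there is a smooth divergence-free field $W$, supported in $\{d\le5b\}$, such that:
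\begin{itemize}
\item $\|W\|\le C_W$, and the derivatives of order $j$ are at most $C(n,j)a^{-j}$;
\item $\|W-T\|\le Ca$ for $d\le3a$;
\item $\|W\|\ge1/50$ for $d\le2b$;
\item $\|W-e_n\|\le1/50$ for $b\le d\le2b$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $\Lambda$ so large that $\mu=1/\ln(\Lambda/4)\le1$, and suppose $6b\le1/2$. Let $t(p)$ be $\mu\ln(d/(4a))$ truncated to $[0,1]$. On $\{d<1/2\}$, define
\[
\begin{gathered}
U=h(p^*,t(p)),\qquad B=\frac1{n-2}\Big(U-\frac{T^\top U}{n-1}\,T\Big),\\
A=By^\top-yB^\top.
\end{gathered}
\]
Thus $U=T$ for $d\le4a$, and $U=e_n$ for $d\ge b$. These maps are locally Lipschitz. Almost everywhere, $\|DU\|+\|DB\|$ is at most $C$ for $d<4a$, and at most $C(1+\mu/d)$ otherwise. Moreover,
\[
\Dv A=(\dv y)B-(Dy)B+(DB)y-(\dv B)y.
\]
By \eqref{eq:reach}, $Dy=I-TT^\top+O(d)$. The first two terms therefore equal $(n-2)B+(T^\top B)T+O(d)=U+O(d)$. It follows that $\|\Dv A-U\|$ is at most $Cd$ for $d<4a$, and at most $C(d+\mu)$ otherwise.

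Let $\phi_a$ be a standard mollifier supported in $\Bb(0,a)$, and put
\[
W=\phi_a*\Dv\big((1-\chi_{3b,4b})A\big).
\]
This field is smooth and has the stated support. It is divergence-free because $A$ is skew-symmetric. Since $\|A\|\le Cd$, the function being mollified is bounded by $C$. This proves the first item.

If $d(p)\le3a$, then on $\Bb(p,a)$ we have $U=T$, and this varies by at most $Ca$. The second item follows. If $d(p)\le2b$, the cutoff factor is $1$ on $\Bb(p,a)$, and $U$ varies there by at most $C(a+\mu)$. Hence $\|W-U\|\le C(b+\mu)$, with $C$ independent of $a$ and $\Lambda$. Choose $\Lambda$ and then $a_0$ so that this is at most $1/50$. The last two items follow from Lemma~\ref{lem:homotopy}.
\end{proof}

\begin{lemma}\label{lem:mean}
Let $0<\eta\le1/100$. There are $a\le a_0$ and $M\ge a/\eta$, depending only on $n$ and $\eta$, such that $F_0=P+MW$ satisfies $\dv F_0=Z+Z_1$ and:
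\begin{itemize}
\item[(a)] $\|F_0-MT\|\le2\eta M$ and $F_0^\top y\le-d^2$ for $a\le d\le3a$;
\item[(b)] $\|F_0\|\ge M/100$ for $a\le d\le2b$;
\item[(c)] $e_n^\top F_0\ge M/2$ for $b\le d\le2b$;
\item[(d)] $Z_1\ge MC_W$ for $0<d\le6b$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $M=C_0a^{1-n}/\eta$, so that $\|P\|\le\eta M$ for $d\ge a$. Lemma~\ref{lem:wind} gives (b) and (c), and also the first part of (a) once $Ca\le\eta$. For small $a$ and $a\le d\le3a$, \eqref{eq:near} and $T^\top y=0$ give
\[
F_0^\top y\le-d\big(c\,(3a)^{1-n}-C\eta^{-1}a^{2-n}\big)\le-d\le-d^2.
\]
For (d), use $Z_1\ge c(6\Lambda a)^{-n}$, which exceeds $MC_W$ when $a$ is small. The inequality $M\ge a/\eta$ also holds for small $a$.
\end{proof}

From now on $a$, $b$ and $M$ are fixed, and constants may also depend on $\eta$. By \eqref{eq:Zbounds}, $c\le Z\le C$ for $a\le d\le1/2$. Together with Lemmas~\ref{lem:weights} and~\ref{lem:wind}, this shows that $F_0$ and each of its derivatives are bounded by a constant times $Z$ on $\{d\ge a\}$.

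\begin{lemma}\label{lem:osc}
Let $\zeta(p,\theta)$ be smooth, $2\pi$-periodic with zero mean in $\theta$, valued in the plane of $e_1,e_2$, and zero for $d\le2a$. Suppose that $\zeta$ and each of its derivatives are bounded by a constant times $Z(p)$. Then the field $Q$ in \eqref{eq:Q} is smooth, divergence-free and zero for $d\le2a$, and
\begin{equation}\label{eq:Qerr}
\|Q(p)-\zeta(p,\omega p_n)\|\le C'Z(p)/\omega.
\end{equation}
Here $C'$ depends only on $n$ and the bounds on $\zeta$. Each derivative of $Q$ is bounded by a constant times $Z$, where the constant may also depend on $\omega$.
\end{lemma}

\begin{proof}
We have $\dv Q=\partial_n\dv q-\partial_n\dv q=0$. Since $e_n^\top\zeta=0$,
\[
Q=\zeta(p,\omega p_n)+\frac1\omega\int_0^{\omega p_n}\!\big(\partial_n\zeta-(\dv\zeta)e_n\big)\,d\theta,
\]
where the derivatives under the integral are taken at fixed $\theta$. The integrand and its derivatives in $p$ have zero mean in $\theta$, so whole periods contribute nothing. This gives \eqref{eq:Qerr}, and differentiating the formula gives the other bounds.
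\end{proof}

The next lemma is a quantitative, localized version of the volume argument in \cite{rantzer} and \cite[Lemma 6]{source}.

\begin{lemma}\label{lem:volume}
Let $F=F_0+Q$, with $Q$ as in Lemma~\ref{lem:osc}. Suppose that, for some $c_1,\alpha>0$,
\begin{equation}\label{eq:cert}
\|F\|\ge c_1Z,\quad\dv F\ge\alpha\|F\|\quad\text{on }\{d\ge a\}.
\end{equation}
Then the field $\Psi=Y/\|Y\|$ given by \eqref{eq:Y} is a constant-speed GVF. On $\Nn=\{d\le2a\}$,
\begin{equation}\label{eq:core}
\|Y-MT\|\le2\eta M,\qquad\dot d\le-d/(2M).
\end{equation}
Moreover, for $p_0\in\R^n$, $d_0=d(p_0)$ and $t\ge0$, the set $S_t=\{p\in\Bb(p_0,1):L(p)>t\}$ satisfies
\begin{equation}\label{eq:tail}
\Vol(S_t)\le C'(1+t)^n(2+d_0)^ne^{d_0-\alpha t},
\end{equation}
with $C'$ depending only on $n,\eta,c_1,\alpha$.
\end{lemma}

\begin{proof}
On $\Nn$, the field $Y$ is a convex combination of $F_0$ and $M(T-\eta y/a)$, and $F_0$ is used only where $d\ge a$. By Lemma~\ref{lem:mean}, both vectors are within $2\eta M$ of $MT$, and both have inner product at most $-d^2$ with $y$. Thus $0<\|Y\|\le2M$, and $d\,\dot d=y^\top\Psi$ gives \eqref{eq:core}. Outside $\Nn$ we have $Y=F\ne0$. So $\Psi$ is smooth, and it equals $T$ on $\Cc$. Being bounded, it has a complete flow $\Phi_t$.

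Put $m=\|F\|$. Outside $\Nn$ we have $\dv(m\Psi)\ge\alpha m$. If $L(p)>t$, Liouville's formula therefore gives
\[
m(\Phi_t(p))\det D\Phi_t(p)\ge e^{\alpha t}m(p).
\]
Integrating over $S_t$,
\[
e^{\alpha t}\int_{S_t}m\,dp\le\int_{\Phi_t(S_t)}m\,dp.
\]
The speed is one, so $\Phi_t(S_t)\subseteq\Bb(p_0,1+t)\setminus\Nn$. On this set $m\le(Z+Z_1)/\alpha\le C/\alpha$, since $Z_1\le Z/d$. On $S_t$, \eqref{eq:Zbounds} gives $m\ge c_1e^{-d_0-2}(2+d_0)^{-n}$. This proves \eqref{eq:tail}. Letting $t\to\infty$ shows that $L$ is finite almost everywhere.
\end{proof}

We can now prove \textbf{Proposition~\ref{prop:main}}. Take $\eta=1/100$, and let $\zeta$ be given by \eqref{eq:zeta}.

\textbf{First statement}: on $\{d\ge a\}$ we have $Z\le\rho\le CZ$, and each derivative of $\rho$ is bounded by a constant times $Z$. Hence each derivative of $V$ is bounded. Since $V$ stays in a compact subset of the open unit ball, where $\gamma$ is smooth, Lemma~\ref{lem:osc} applies with constants that do not depend on $\Cc$. Writing $\chi=\chi_{b,2b}$, we have
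\[
F_0+\zeta=\rho\big((1-\chi)V+\chi\gamma(V,\theta)\big).
\]
The norm of this vector is at most $\rho$. It is also at least $cZ$, as we see in three regions:
\begin{itemize}
\item for $a\le d\le b$, the vector is $F_0$, and Lemma~\ref{lem:mean}(b) applies;
\item for $b\le d\le2b$, its last component is that of $F_0$, and Lemma~\ref{lem:mean}(c) applies;
\item for $d\ge2b$, its norm is $\rho$.
\end{itemize}
By \eqref{eq:Qerr}, we can fix $\omega=\omega(n,\varepsilon)$ so that
\[
c_1Z\le\|F\|\le(1+\varepsilon/5)\rho\quad\text{on }\{d\ge a\},
\]
with $c_1>0$ depending only on $n$. By Lemma~\ref{lem:mean}(d), $\rho\le(1+\varepsilon/5)(Z+Z_1)$, and $Z+Z_1=\dv F$. Since $(1+\varepsilon/5)^2\le1+\varepsilon/2$, condition \eqref{eq:cert} holds with
\[
\alpha=(1+\varepsilon/2)^{-1}\ge2/3.
\]
Lemma~\ref{lem:volume} shows that $\Psi$ is smooth.

Outside $\Nn$, each derivative of $F$ is bounded by a constant times $\|F\|$, which gives the bounds $K_j$. Inside $\Nn$, we have $\|Y\|\ge M/2$, and \eqref{eq:reach} bounds the first derivatives of $T$ and $y$ by absolute constants. Hence $\|D\Psi\|\le K$ everywhere. The curvature of a trajectory is $\|(D\Psi)\Psi\|\le K$.

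\textbf{Second statement}: this follows from \eqref{eq:core}, with $\lambda=1/(2M)$.

\textbf{Third statement}: in \eqref{eq:tail}, take $t=(1+\varepsilon)d_0+\sigma$ with $\sigma\ge0$. Then
\[
\alpha t-d_0\ge\frac{\varepsilon d_0}3+\frac{2\sigma}3,\qquad1+t\le(1+2d_0)(1+\sigma).
\]
The exponential absorbs the polynomial factors. After enlarging $K$, the relative volume of $S_t$ is at most $Ke^{-\sigma/2}$. The choice $\sigma=2\ln(K/\delta)$ gives \eqref{eq:length}. \hfill$\square$

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
\emph{A family of barriers.} For each ordering $(i,j,l)$ of $\{1,2,3\}$, each $z\in\{-100,100\}$ and each integer $m$ with $|m|\le200$, take a line
\begin{equation}\label{eq:barrier}
\{p:\ p_i=z',\ p_j=m'+\beta p_l\}.
\end{equation}
Its three parameters satisfy $|z'-z|,|m'-m|,|\beta|\le c_0$, for a small absolute constant $c_0$. A generic choice makes these finitely many lines pairwise disjoint and nonparallel.

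Suppose that a continuously differentiable unit field $X$ is tangent to all the lines inside $\Bb(0,400)$, and that all its trajectories have curvature at most $c_0$. We derive a contradiction when $c_0$ is small.

Choose $i$ with $|X_i(0)|\ge1/\sqrt3$, and choose $j_0\ne i$. Put $x(\sigma)=\sigma e_{j_0}$ and $v(\sigma)=X(x(\sigma))$. Let $\sigma_*$ be the largest number in $[0,2]$ such that $|v_i|\ge1/2$ on $[0,\sigma_*]$. On this interval, for $j\ne i$, define
\[
u_j^\pm(\sigma)=x_j(\sigma)\pm100\,v_j(\sigma)/v_i(\sigma).
\]
These are the coordinates at which the tangent line through $x(\sigma)$ meets the planes $p_i=\pm100$. They satisfy $|u_j^\pm|\le176$.

For $|t|\le300$, the trajectory through $x(\sigma)$ differs from its tangent line by $O(c_0)$, in position and in velocity. Fix a barrier \eqref{eq:barrier} with this index $i$. In this time interval the trajectory crosses the plane $p_i=z'$ once and transversally, at a point that depends continuously on $\sigma$. That point is not on the barrier, because $X_i=0$ there. So the value of $p_j-m'-\beta p_l$ at the crossing has constant sign. For small $c_0$, this value differs from $u_j^\pm(\sigma)-m$ by less than $1/2$, where $\pm$ is the sign of $z$.

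Consequently, the range of $u_j^\pm$ contains no interval $[m-1/2,m+1/2]$ with $m$ an integer. Hence
\[
|u_j^\pm(\sigma_*)-u_j^\pm(0)|<2\qquad(j\ne i).
\]
Taking the difference of the two signs, each slope $v_j/v_i$ changes by less than $1/50$. Thus $1/|v_i(\sigma_*)|\le\sqrt3+\sqrt2/50<2$, which forces $\sigma_*=2$. Taking the sum for $j=j_0$ gives $\sigma_*<2$, a contradiction.

\emph{A curve containing the barriers.} Write the lines as $x_k+\R v_k$, with $\|v_k\|=1$, and let $2\tau_0>0$ be the least distance between two of them. Join the diameters $\{tv_k:|t|\le1\}$ of the unit ball by disjoint arcs outside the ball. We obtain a smooth immersed closed curve $\Gamma_0$ whose only multiple point is the origin. Let $g$ be a smooth function on its parameter circle that equals $x_k$ along the $k$th diameter. Put $\Gamma_R=R\Gamma_0+g$. For large $R$, this curve has curvature $O(1/R)$ and contains the parts of all barriers inside $\Bb(0,400)$.

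The reach of a smooth knot is the minimum of its least radius of curvature and half the length of its shortest chord that is normal at both ends \cite{thickness}. There is a fixed parameter distance within which the tangent of $\Gamma_R$ turns by less than $\pi/2$, for all large $R$. Points that close in parameter neither coincide nor span such a chord. Any other pair of points either lies on two different barriers, at distance at least $2\tau_0$, or is at distance at least a fixed multiple of $R$, by compactness. So $\Gamma_R$ is embedded and has reach at least $\tau_0$ for large $R$.

Scale by $\tau/\tau_0$, and take $R$ large enough to make the curvature at most $\kappa$. The claim holds with $c_*=c_0\tau_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compact}]
Necessity is the Poincar\'e--Hopf theorem. For sufficiency, let $\Nn$ be a thin closed tube around $\Cc$. The complement $\Mm'$ of its interior is connected, because $n\ge3$.

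Using the normal connection, extend $T$ near $\Nn$ to a nonvanishing field $\tilde T$ whose flow preserves $d$. Put $N=\tilde T-\nabla(d^2/2)$, so that $\dot d=-d$ along $N$. Extend $N$ to $\Mm$, pointing inward on the boundary, with nondegenerate zeros. Their indices sum to zero, so they can be gathered in a ball inside $\Mm'$ and cancelled \cite[Ch.~5]{hirsch}. We may thus assume that $N$ never vanishes.

\emph{A flux with positive divergence.} Since $N$ is transverse to $\partial\Mm'$, there is a function $f$ with $\langle N,\nabla f\rangle>0$ near $\partial\Mm'$. For large $\beta$, the function $\rho=e^{\beta f}$ satisfies $\dv(\rho N)>0$ there. Multiply $\rho$ by a large constant near $\partial\Nn$, so that the net flux of $\rho N$ out of $\Mm'$ is positive. Then extend $\rho$ to a smooth positive function on $\Mm'$.

The integral of $\dv(\rho N)$ over $\Mm'$ is positive. So there is a smooth $g>0$ with the same integral that agrees with $\dv(\rho N)$ near $\partial\Mm'$. On a connected manifold, a compactly supported smooth function of integral zero is the divergence of a compactly supported smooth field. We thus obtain $F_1$ with $\dv F_1=g$, and with $F_1=\rho N$ near $\partial\Mm'$.

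\emph{Removing its zeros.} We use Gromov's theorem \cite[Sec.~2.4]{gromov}, \cite[Ch.~18]{em} in the following form. Consider an open condition on the first jets of sections of a vector bundle. A \emph{principal subspace} is obtained by fixing the point, the value and the derivative along a tangent hyperplane. Suppose that, in each principal subspace, every component of the allowed set has the whole subspace as its convex hull. If a section of the jet bundle satisfies the condition and is the jet of an actual section near a closed set, then some smooth section satisfies the condition everywhere and agrees with that section near the closed set.

Apply this on the interior of $\Mm'$ to skew-symmetric tensor fields $A$, with the condition $F_1+\Dv A\ne0$. On the principal subspace of a hyperplane, $\Dv A$ varies affinely over a translate of that hyperplane. The forbidden set is therefore empty or affine of codimension $n-1\ge2$, and the hypothesis holds.

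The linear map from the first derivatives of $A$ to $\Dv A$ is onto. Using a linear right inverse, choose a section of the jet bundle with value zero and formal divergence $\rho N-F_1$. It satisfies the condition and vanishes near $\partial\Mm'$. The theorem gives $A$, zero near $\partial\Mm'$, such that $F=F_1+\Dv A$ never vanishes.

Set $\Psi=F/\|F\|$ on $\Mm'$ and $\Psi=N/\|N\|$ on $\Nn$. This field is smooth. By compactness, $\dv F=g\ge\alpha\|F\|$ for some $\alpha>0$. Consider the set of points whose trajectories never enter $\Nn$. It is positively invariant and has finite $\|F\|$-weighted volume. The flow multiplies that volume by at least $e^{\alpha t}$, so the set is null.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:vehicle}]
The matrix in \eqref{eq:control} is skew-symmetric. Its norm is $\|\dot\Psi\|\le K$, since $\Psi^\top\dot\Psi=0$. This proves the statements about $u$.

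The quantity $z=\Psi^\top v$ satisfies $\dot z=k_v(1-z^2)$. If $v\ne\pm\Psi$ initially, then $E=\|v-\Psi\|$ stays positive and decreases to zero.

The divergence of the closed loop on $\R^n\times S^{n-1}$ is the spherical divergence of $u$ in $v$. At $v=\Psi$, the first term of \eqref{eq:control} contributes the trace of $D\Psi$ on $\Psi^\perp$, which is $\dv\Psi$. The second contributes $-k_v(n-1)$. Since $D\Psi$ is bounded, the divergence at a general state is $\dv\Psi-k_v(n-1)+O(E)$, uniformly in $p$.

For $p\notin\Nn$ and $E>0$, consider the density $\|F(p)\|(1-z)^{-\beta}$. Choose $\beta$ with $-1/3\le k_v(2\beta-n+1)<0$. The density is integrable, because $2\beta<n-1$ and $Z$ decays exponentially. Since $\nabla\ln\|F\|$ is bounded, the flow expands the weighted volume at the rate
\[
\frac{\dv F}{\|F\|}+k_v(2\beta-n+1)+O(E)\ge\frac13-O(E).
\]
Choose $E_0\in(0,2a\lambda)$ so that this rate is at least $1/4$ for $E\le E_0$. The states with $0<E\le E_0$ whose position never enters $\Nn$ form a positively invariant set of finite weighted volume. This set is therefore null, and so are its preimages at integer times.

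Hence almost every trajectory is at some time in $\Nn$ with $E\le E_0$. From then on $\dot d\le-\lambda d+E$, so it stays in $\Nn$ and $d\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:climb}]
If the field exists, then $\Psi_1+i\Psi_2$ never vanishes on the simply connected space $\R^3$. Its winding number along $\Cc$ is thus zero.

For the converse, constants may depend on $\Cc$ and $\nu$. Call $|x_3|/\|x\|$ the \emph{slope} of a nonzero vector $x$, and fix $\nu'$ with $\max|T_3|<\nu'<\nu$. Choose $\eta\le1/100$ so that $2\eta<\min|T_1+iT_2|$ and every vector within $2\eta$ of a value of $T$ has slope at most $\nu'$. Take $F_0$ from Lemma~\ref{lem:mean}, and let $f\in\mathbb{C}$ be its horizontal part.

By hypothesis, $T_1+iT_2$ has a smooth logarithm on $\{d<1\}$. By Lemma~\ref{lem:mean}(a), so does $f$ on a neighborhood of $\{a\le d\le3a\}$. With $\chi'=\chi_{5a/2,3a}$, define on $\{d\ge a\}$
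\[
g=\exp\big((1-\chi')\log f+\chi'\ln Z\big).
\]
Then $g=f$ for $d\le5a/2$, and $g=Z$ for $d\ge3a$. By compactness of the region in between, $cZ\le|g|\le CZ$ and $\|F_0\|\le C|g|$.

The mean of $e^{is\cos\theta}$ over $\theta$ is the Bessel function $J_0(s)$. It decreases from $1$ to $0$ as $s$ runs from $0$ to its first zero $s_0$. For $s_1\in(0,s_0)$, put $s=s_1\chi_{2a,5a/2}$ and
\[
\zeta(p,\theta)=g(p)\left(\frac{e^{is\cos\theta}}{J_0(s)}-1\right),
\]
extended by zero to $\{d<a\}$. This function satisfies the hypotheses of Lemma~\ref{lem:osc}.

For $a\le d\le5a/2$, we have $|f+\zeta|=|f|/J_0(s)\ge|f|$. For $d\ge5a/2$, we have $|f+\zeta|\ge(1/J_0(s_1)-C)|g|$, with $C$ independent of $s_1$. Fix $s_1$ close to $s_0$. Then, throughout $\{d\ge a\}$, the vector $F_0+\zeta$ has slope at most $\nu'$ and norm between two positive multiples of $Z$.

By \eqref{eq:Qerr}, for large $\omega$ the flux $F=F_0+Q$ has slope at most $\nu$ there, and its norm is still comparable to $Z$. Since $\dv F\ge Z$, condition \eqref{eq:cert} holds for some $c_1,\alpha>0$. Lemma~\ref{lem:volume} gives a constant-speed GVF, and \eqref{eq:core} gives the climb limit inside $\Nn$. Its Jacobian is bounded because $\Nn$ is compact and $\|DF\|\le C\|F\|$ outside $\Nn$.
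\end{proof}

\begin{thebibliography}{99}

\bibitem{nelson} D.~R. Nelson, D.~B. Barber, T.~W. McLain, and R.~W. Beard, ``Vector field path following for miniature air vehicles,'' \emph{IEEE Trans. Robot.}, vol.~23, no.~3, 2007.

\bibitem{goncalves2010} V.~M. Gon\c{c}alves, L.~C.~A. Pimenta, C.~A. Maia, B.~C.~O. Dutra, and G.~A.~S. Pereira, ``Vector fields for robot navigation along time-varying curves in $n$-dimensions,'' \emph{IEEE Trans. Robot.}, vol.~26, no.~4, 2010.

\bibitem{rezende} A.~M.~C. Rezende, V.~M. Gon\c{c}alves, and L.~C.~A. Pimenta, ``Constructive time-varying vector fields for robot navigation,'' \emph{IEEE Trans. Robot.}, vol.~38, no.~2, 2022.

\bibitem{source} V.~M. Gon\c{c}alves, P.~Wu, A.~Rezende, and W.~Yao, ``Constructive infinitely differentiable guidance vector fields for robotic control,'' arXiv:2611.24424, 2026.

\bibitem{yaotop} W.~Yao, B.~Lin, B.~D.~O. Anderson, and M.~Cao, ``Topological analysis of vector-field guided path following on manifolds,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~3, 2023.

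\bibitem{yaosing} W.~Yao, H.~G. de~Marina, B.~Lin, and M.~Cao, ``Singularity-free guiding vector field for robot navigation,'' \emph{IEEE Trans. Robot.}, vol.~37, no.~4, 2021.

\bibitem{xiaospeed} Z.~Xiao \emph{et al.}, ``Decoupling physical speed from path parameterization in singularity-free guiding vector fields,'' arXiv:2609.19726, 2026.

\bibitem{vangool} J.~P. van Gool, H.~G. de~Marina, B.~Jayawardhana, and S.~Ahmed, ``Flatness-based geometric path following via guiding vector fields,'' arXiv:2610.08486, 2026.

\bibitem{rantzer} A.~Rantzer, ``A dual to Lyapunov's stability theorem,'' \emph{Syst. Control Lett.}, vol.~42, no.~3, 2001.

\bibitem{blend} A.~Rantzer and F.~Ceragioli, ``Smooth blending of nonlinear controllers using density functions,'' in \emph{Proc. European Control Conf.}, 2001.

\bibitem{shepard} D.~Shepard, ``A two-dimensional interpolation function for irregularly-spaced data,'' in \emph{Proc. ACM National Conf.}, 1968.

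\bibitem{nash} J.~Nash, ``$C^1$ isometric imbeddings,'' \emph{Ann. of Math.}, vol.~60, 1954.

\bibitem{gromov} M.~Gromov, \emph{Partial Differential Relations}. Springer, 1986.

\bibitem{asimov} D.~Asimov, ``Homotopy to divergence-free vector fields,'' \emph{Topology}, vol.~15, 1976.

\bibitem{em} Y.~Eliashberg and N.~Mishachev, \emph{Introduction to the $h$-Principle}. American Mathematical Society, 2002.

\bibitem{harrison} M.~Harrison, ``Fibrations of $\R^3$ by oriented lines,'' \emph{Algebr. Geom. Topol.}, vol.~21, 2021.

\bibitem{xiaocurv} Z.~Xiao \emph{et al.}, ``Finite-time curvature-constrained vector field for saturation-free motion planning of nonholonomic robots,'' arXiv:2607.17542, 2026.

\bibitem{federer} H.~Federer, ``Curvature measures,'' \emph{Trans. Amer. Math. Soc.}, vol.~93, 1959.

\bibitem{thickness} R.~A. Litherland, J.~Simon, O.~Durumeric, and E.~Rawdon, ``Thickness of knots,'' \emph{Topology Appl.}, vol.~91, 1999.

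\bibitem{hirsch} M.~W. Hirsch, \emph{Differential Topology}. Springer, 1976.

\end{thebibliography}

\end{document}
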